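\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Instance-optimal Online Kernel Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study kernel feature maps which must assign a feature vector to each data point on arrival and may never revise it. The goal is a $(1\pm\eps)$ spectral approximation of the regularized kernel matrix $K+\lambda I$. With the whole data set in hand, this takes one feature for each eigenvalue of $K$ above $\eps\lambda/(1-\eps)$. We show that online the threshold drops to $\eps^2\lambda/(1-\eps^2)$. Every online map needs one feature per eigenvalue above this threshold, for every kernel and on every stream. Conversely, we give a deterministic online map with accuracy $(1+\eta)\eps$ which exceeds this count by a factor depending only on $\eta$. In terms of the effective dimension, the optimal number of features is $(1+O(\eps))\deff/\eps^2$. Our maps are built from the causal factorizations used in regret-optimal control. We also show that online kernel regression attains the minimax regret rate with a dictionary size previously known to suffice only when all inputs are given in advance.
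\end{abstract}

\section{Introduction}
A basic question about kernel methods is how many explicit features it takes to stand in for the kernel. A standard formulation \cite{avron} asks for a matrix $Y$, with one column per data point and as few rows as possible, such that
\begin{equation}\label{spectral}
(1-\eps)(K+\lambda I)\preceq Y^\top Y+\lambda I\preceq(1+\eps)(K+\lambda I).
\end{equation}
Here $K$ is the kernel matrix and $\lambda>0$ is a regularization parameter. There are two classical settings. In the \textit{oblivious} setting the feature map is drawn at random before any data is seen \cite{rahimi}. In the \textit{batch} setting it is fitted to the entire data set, as in the Nystr\"om method \cite{williams}.

Neither setting suits data which arrives sequentially. An oblivious map cannot adapt to the spectrum of $K$, and its guarantee lapses if later points depend on earlier features. A batch map does not exist until the stream has ended. Sequential Nystr\"om methods maintain a good map at all times \cite{calandriello16,kors}, but their guarantee concerns the \textit{current} map applied to all past points. A learner which has already consumed the old features cannot use this guarantee directly, and existing analyses pay for every change of the map \cite{pros,jezequel}.

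In this paper we study \textit{causal} feature maps, which may adapt to the data seen so far but must commit to each feature vector immediately. We ask: how many more features does a causal map need than a clairvoyant one? Our answer is that causality replaces $\eps$ by $\eps^2$ and otherwise costs only a constant factor. This holds on each individual stream.

Our method comes from the regret-optimal estimators and controllers of Goel and Hassibi \cite{gh}. They write the cost which a causal policy is allowed to incur as a quadratic form $\Delta^\top\Delta$, where $\Delta$ is causal and has a causal inverse. A change of variables by $\Delta$ then turns regret minimization into an ordinary $H_\infty$ problem. The error allowed in (\ref{spectral}) is also a quadratic form. Unlike the form in \cite{gh}, it depends on data which has not yet arrived, but its triangular factor can be computed one column at a time. The same change of variables therefore turns a relative guarantee into an absolute one.

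\subsection{Contributions of this paper}
Let $N_t(\tau)$ be the number of eigenvalues above $\tau$ of the kernel matrix of the first $t$ points, and set
\begin{equation}\label{tau}
\tau=\frac{\eps^2\lambda}{1-\eps^2}.
\end{equation}
Our two main results bound the number of features from both sides. First, every causal map which guarantees (\ref{spectral}) uses at least $N_t(\tau)$ features by time $t$ (Theorem \ref{lower}). This holds for every kernel and every stream, even with randomization. Second, for every $\eta\in(0,1]$ there is a deterministic causal map with accuracy $(1+\eta)\eps$ which uses at most
$$\frac{109+8\ln(1/\eta)}{\eta}\,N_t(\tau)$$
features by time $t$ (Theorem \ref{main}). The factor does not depend on $\eps$, the kernel, the length of the stream or the condition number of $K$. We also determine the optimal bound in terms of the effective dimension, including its leading constant (Theorem \ref{onestage}).

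We next turn to computation (Section \ref{dictionary-sec}). When the inputs are chosen obliviously, our map can be run on top of a small Nystr\"om dictionary. The same argument closes a gap in the results of J\'ez\'equel, Gaillard and Rudi \cite{jezequel} on online kernel regression. Under a capacity condition with exponent $\alpha\in(0,1)$, they reach the minimax regret rate with $\tilde O(T^{2\alpha/(1+\alpha)})$ dictionary points if the inputs are known in advance. Otherwise they use $\tilde O(T^{2\alpha/(1-\alpha^2)})$ points, which is sublinear only for $\alpha<\sqrt2-1$. We show that the smaller dictionary suffices with no advance knowledge (Theorem \ref{regression}).

\subsection{Related work}
Avron et al.\ \cite{avron} studied (\ref{spectral}) for random Fourier features and related it to the risk of kernel ridge regression. Ridge leverage score sampling achieves it in the batch setting with a number of features nearly linear in the effective dimension $\deff$ \cite{musco}. Oblivious sketches for particular kernels appear in \cite{ahle}, and deterministic features based on quadrature in \cite{dao}. Leverage scores can also be sampled online, at the cost of further logarithmic factors \cite{cmp,kors}.

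For general kernels, the best previous bound we know for a map which never revises its output is that of a Gaussian sketch of the feature space. It uses $O((\deff+\log(1/p))/\eps^2)$ features and fails with probability at most $p$ on a fixed stream \cite{cnw}. Since $N_t(\tau)\le\deff/\eps^2$, our bound is never worse by more than a constant. Its dependence on $\eps$ can be exponentially better (Section \ref{examples-sec}), and it holds on adaptively chosen streams.

The closest algorithmic work is on online PCA, where embeddings are also irrevocable. Boutsidis et al.\ \cite{bgkl} and Karnin and Liberty \cite{kl} bound the reconstruction error up to an additive term proportional to the squared norm of the data. Bhaskara et al.\ \cite{blvz} and Braverman et al.\ \cite{braverman} obtain relative Frobenius error, with polylogarithmic factors in the dimension. These guarantees do not give (\ref{spectral}) with a number of features independent of $\|K\|/\lambda$. We use a variant of the algorithm of \cite{bgkl,kl} as a subroutine.

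\section{Preliminaries}
We identify each data point with its image $x_t$ in the Hilbert space of the kernel. We write $X_t=[x_1,\ldots,x_t]$ and $K_t=X_t^\top X_t$, and drop the subscript when the time is fixed. The eigenvalues of $K$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\sigma_i(\cdot)$ denotes the $i$-th largest singular value. Both lists are padded with zeros. The norm of a matrix is its operator norm. The effective dimension is
$$\deff(K,\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}.$$

A feature map is \textit{causal} if it outputs $y_t\in\mathbb R^{\ell_t}$ after seeing only $x_1,\ldots,x_t$. The number of features $\ell_t$ may grow with $t$, in which case earlier outputs are padded with zeros. The map is not told when the stream ends. We say that $Y=[y_1,\ldots,y_t]$ is \textit{$\eps$-accurate} if (\ref{spectral}) holds, that is, if
\begin{equation}\label{accurate}
\left|\,\|Yc\|^2-\|Xc\|^2\right|\le\eps\left(\|Xc\|^2+\lambda\|c\|^2\right)\quad\text{for all }c\in\mathbb R^t.
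\end{equation}
Throughout, $\eps\in(0,1)$, $\tau$ is given by (\ref{tau}), and arithmetic is exact.

\subsection{Nested projections}
We will reduce (\ref{accurate}) to the following problem, in which the error is measured on an absolute scale.

\begin{problem}[Causal encoding at level $\delta$]\label{encoding}
Given $\delta>0$ and a stream $F=[f_1,f_2,\ldots]$, grow a matrix $U$ with orthonormal columns and causally output $Z=[z_1,z_2,\ldots]$ so that $\|F-UZ\|^2\le\delta$ at all times.
\end{problem}

The \textit{nested projection} algorithm keeps $U$, initially empty, and an operator $C$, initially zero. To process $f_t$ it sets $\omega=1$ and repeats the following pass until $\omega=0$.
\begin{enumerate}
\item Let $g=(I-UU^\top)f_t$, and let $\theta$ be the largest number in $[0,\omega]$ with $C+\theta gg^\top\preceq\delta I$.
\item Replace $C$ by $C+\theta gg^\top$ and $\omega$ by $\omega-\theta$.
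\item Append orthonormal columns to $U$ so that its range becomes $\operatorname{range}(U)+\ker(\delta I-C)$.
\end{enumerate}
The residual $r_t$ is the sum of $\theta g$ over these passes, and the output is $z_t=U^\top(f_t-r_t)$. Between rounds we also allow a vector to be \textit{inserted}. If it is not already in the range of $U$, one column is appended to make it so.

This is the algorithm of \cite{bgkl,kl}, with insertions added and with fractional steps to avoid overshooting $\delta$. Part (b) below follows their counting argument. Part (c) is a volume argument in the spirit of \cite{cmp,blvz}.

\begin{lemma}\label{nested}
The algorithm terminates in each round. At any time, let $\ell$ be the number of columns of $U$ and let $R=[r_1,r_2,\ldots]$. Then:
\begin{enumerate}
\item[(a)] $F=UZ+R$, $\|R\|^2\le\delta$, and $r_t$ is orthogonal to every vector inserted before round $t$.
\item[(b)] If $j$ vectors have been inserted, then $(\ell-j)\delta\le\sum_{i\le\ell}\sigma_i(F)^2$.
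\item[(c)] If no vectors have been inserted, then $\delta^\ell\le\prod_{i\le\ell}\sigma_i(F)^2$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} Deferred to the Appendix.

\subsection{The noncausal feature map}
A clairvoyant map needs exactly $N_t(\eps\lambda/(1-\eps))$ features. Indeed, (\ref{accurate}) forces $(1-\eps)\|Xc\|^2\le\eps\lambda\|c\|^2$ on $\ker Y$, so this many are necessary by the Courant--Fischer theorem. Truncating the eigendecomposition of $K$ at the same threshold shows that they suffice.

\subsection{Instance-optimal feature maps}
We will see that no causal map can match the clairvoyant count up to any finite factor. We therefore compare against the best causal map, selected separately for each stream.

\begin{problem}[Instance-optimal causal features]\label{optimal}
Given $\eta>0$, find a causal map which is always $(1+\eta)\eps$-accurate and has the following property. On every stream and at every time, it uses at most a constant times as many features as any causal map which is always $\eps$-accurate. The constant may depend only on $\eta$.
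\end{problem}

\section{The Price of Causality}
Suppose a causal map sends a point of squared norm $\mu$ to zero, and the same point is then repeated many times. The first copy is correlated with all later copies, and the map can no longer represent this correlation. The resulting relative error is of order $\sqrt{\mu/\lambda}$, whereas the error before the repetitions was only of order $\mu/\lambda$. This is the source of the $\eps^2$ in (\ref{tau}). Applying the argument to each vector in $\ker Y_t$ gives our first result.

\begin{theorem}\label{lower}
(a) Fix any kernel. Suppose a causal map, possibly randomized, is $\eps$-accurate with probability at least $p$ on each fixed finite stream. Then on every stream and at every time $t$, it satisfies $\ell_t\ge N_t(\tau)$ with probability at least $p$.

(b) Consider the linear kernel and a fixed budget of $\ell\ge1$ features. Every deterministic causal map fails to be $\eps$-accurate on some stream with $\deff(K,\lambda)\le2+\eps^2\ell$. If $\eps\le1/2$, every randomized causal map fails with probability at least $1/2$ on some stream with $\deff(K,\lambda)\le1+24\eps^2\ell$. On these streams a clairvoyant map needs at most one feature.
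\end{theorem}
\noindent\textit{Proof.} Deferred to the Appendix.

\section{Instance-optimal Features}
We now construct causal maps which match Theorem \ref{lower}. Given $\beta>0$, let $\Delta$ be the upper-triangular matrix with positive diagonal such that
$$\Delta^\top\Delta=X^\top X+\beta I,$$
and let $F=X\Delta^{-1}$. We call this \textit{whitening $X$ with parameter $\beta$}. The leading $t\times t$ block of $\Delta$ depends only on $X_t$, so $f_t$ is available at time $t$. Likewise, if $Z$ is produced causally then so is $Z\Delta$, with the same number of features. From the definition,
\begin{equation}\label{white}
I-F^\top F=\beta\Delta^{-\top}\Delta^{-1},\qquad\sigma_i(F)^2=\frac{\lambda_i}{\lambda_i+\beta}.
\end{equation}
In particular $\|F\|\le1$, however large $X$ may be.

Solving Problem \ref{encoding} for $F$ gives $X-UZ\Delta=R\Delta$, and hence
\begin{equation}\label{relative}
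\left(\|Z\Delta c\|-\|Xc\|\right)^2\le\delta\|\Delta c\|^2=\delta\|Xc\|^2+\delta\beta\|c\|^2.
\end{equation}
The absolute guarantee for $F$ has become a relative guarantee for $X$. The \textit{one-stage map} takes
$$\delta=\eta\eps^2,\qquad\beta=(1+\eta)\tau/\delta,\qquad Y=\sqrt{1-\eps^2}\,Z\Delta.$$

\begin{theorem}\label{onestage}
For $\eta\in(0,1]$, the one-stage map is $(1+\eta)\eps$-accurate at all times, and
$$\ell_t\le\left(1+\frac{\ln(1/(\eta\eps^2))}{\ln(1+\eta)}\right)N_t(\tau).$$
If $\eta=\eps\le1/7$, then also $\ell_t\le\deff(K_t,\lambda)/\eps^2$.
\end{theorem}
\noindent\textit{Proof.} Deferred to the Appendix.
\medskip

Accuracy $\eps\le1/7$ is therefore achievable with $(1+\eps)^2\deff/\eps^2$ features. The leading constant is sharp. If $K_t=\mu I$ with $\mu>\tau$, then Theorem \ref{lower}(a) forces $\ell_t\ge t$, while $\deff\to\eps^2t$ as $\mu\downarrow\tau$.

The one-stage map does not yet solve Problem \ref{optimal}, because of the factor $\ln(1/\eps)$. This factor arises because a growing eigenvector keeps turning away from the range of $U$, and can trigger a new column at every scale. We avoid it by running the nested projection at a much higher level, so that it opens few columns. In the expansion
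\begin{equation}\label{gram}
F^\top F=Z^\top Z+Z^\top(U^\top R)+(U^\top R)^\top Z+R^\top R,
\end{equation}
the last term is then still negligible, but the cross terms are not. They are also noncausal, since $U^\top R$ pairs old residuals with columns of $U$ chosen later. Our remedy is to encode the residuals through a second factorization. When a column of $U$ is created, we use an insertion to fix its coefficients in that encoding permanently.

Set
$$\nu=\frac\eta4,\qquad\mu=\frac{\nu\eps^2}{1-\eps^2},\qquad\rho=\frac{\mu}{\sqrt\eps},\qquad\delta=\frac{1+\nu}{2+\nu}.$$
The \textit{two-stage map} carries out the following steps in each round.
\begin{enumerate}
\item Whiten $X$ with parameter $\lambda/\nu$ to get $F=X\Delta_1^{-1}$. Run the nested projection on $F$ at level $\rho$, so that $F=UZ+R$.
\item Whiten $R$ with parameter $\mu$ to get $G=R\Delta_2^{-1}$. Run a second nested projection on $G$ at level $\delta$, with basis $V$, output $W$ and residual $D$, so that $G=VW+D$. Let $\Xi=W\Delta_2$.
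\item For each column $u_i$ appended to $U$ in this round, compute $\tilde u_i=(I-GD^\top)^{-1}u_i$ and insert it into the second nested projection. Let $\tilde U$ collect all vectors $\tilde u_i$ computed so far, and let $\Gamma=\tilde U^\top V$.
\item Factor
$$H=\begin{bmatrix}I&\Gamma\\\Gamma^\top&16I\end{bmatrix}=S^\top S,$$
where $S$ is the Cholesky factor which is upper triangular when the columns of $U$ and $V$ are listed together in order of creation. Output the newest column of
$$Y=S\begin{bmatrix}Z\\\Xi\end{bmatrix}\Delta_1.$$
\end{enumerate}

\begin{theorem}\label{main}
Let $\eta\in(0,1]$. Use the two-stage map if $\eps\le(\eta/520)^2$, and the one-stage map otherwise. The result is deterministic and causal. On every stream and at every time it is $(1+\eta)\eps$-accurate and satisfies
$$\ell_t\le\frac{109+8\ln(1/\eta)}{\eta}\,N_t(\tau).$$
By Theorem \ref{lower}(a), it solves Problem \ref{optimal}.
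\end{theorem}
\noindent\textit{Proof.} Deferred to the Appendix.
\medskip

All vectors in these constructions lie in the span of the data, so both maps can be computed from kernel evaluations in time polynomial in $t$. They also have a state-space form. Since $F^\top X=\Delta-\beta\Delta^{-\top}$, we have $\Delta_{st}=f_s^\top x_t$ for $s<t$. With $\Sigma=F_{t-1}F_{t-1}^\top$ this gives the Kalman recursion
$$\Delta_{tt}^2=\beta+x_t^\top(I-\Sigma)x_t,\qquad f_t=(I-\Sigma)x_t/\Delta_{tt},$$
and the $t$-th column of $Z\Delta$ is $(Z_{t-1}F_{t-1}^\top)x_t+\Delta_{tt}z_t$. For data in $\mathbb R^d$, both maps thus need $O(d^2)$ memory and time polynomial in $d$ per round.

\section{Examples}\label{examples-sec}
The table evaluates the bounds at accuracy $\eps\le1/2$ on three spectra, up to constant factors. We take $\Lambda\ge2$ and fix $q>1$. For the last column we apply Theorem \ref{main} with $\eta=1$ and with $\eps/2$ in place of $\eps$.

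\begin{center}
\begin{tabular}{l|ccc}
Spectrum of $K$ & Clairvoyant & Gaussian sketch \cite{cnw} & Theorem \ref{main}\\\hline
$\lambda_i=\Lambda\lambda\,i^{-q}$ & $(\Lambda/\eps)^{1/q}$ & $\Lambda^{1/q}/\eps^2$ & $(\Lambda/\eps^2)^{1/q}$\\
$\lambda_i=\Lambda\lambda\,e^{-i}$ & $\log(\Lambda/\eps)$ & $(\log\Lambda)/\eps^2$ & $\log(\Lambda/\eps)$\\
$k$ values above $\lambda$, $n$ equal to $\eps^2\lambda/4$ & $k$ & $k/\eps^2+n$ & $k$
\end{tabular}
\end{center}
Causality costs a factor $\eps^{-1/q}$ under polynomial decay and only a constant factor under exponential decay. In the last row, our bound is unaffected by the small eigenvalues even when they dominate the effective dimension.

\section{Conclusion}
We have determined how many features a causal map needs to approximate a regularized kernel matrix. The count is governed by the eigenvalues above $\eps^2\lambda/(1-\eps^2)$. A deterministic map attains it on every stream, up to a constant factor and an arbitrarily small loss in accuracy.

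Two questions remain. First, we have not optimized the constants, and we do not know whether a constant factor is possible with $\eta=0$. Second, the small-memory implementation in Section \ref{dictionary-sec} is randomized and assumes that the inputs do not depend on its random choices. A version for adaptive inputs would be useful in kernel bandits.

\section{Appendix}

\subsection{Proof of Lemma \ref{nested}}
The operator $\delta I-C$ decreases and stays positive semidefinite, so its null space only grows. The range of $U$ is therefore spanned by this null space and the inserted vectors. Suppose a pass ends with $\omega>0$. Then the new null space contains a vector not orthogonal to $g$, since otherwise $\theta$ could have been larger. Hence $U$ gains a column. Its range lies in the span of the inputs and the inserted vectors, so this happens finitely often and the round terminates.

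(a) The weights $\theta$ in a round sum to one, so $f_t-r_t=\sum\theta(f_t-g)$ lies in the range of $U$. This gives $F=UZ+R$. By convexity $r_tr_t^\top\preceq\sum\theta gg^\top$, and so $RR^\top\preceq C\preceq\delta I$. Every $g$ in round $t$ is orthogonal to the vectors inserted earlier, and hence so is $r_t$.

(b) The null space of $\delta I-C$ lies in the range of $U$ and has dimension at least $\ell-j$. Thus $(\ell-j)\delta\le\tr(U^\top CU)$. For any pass of round $t$, the vector $U^\top g$ is $U^\top f_t$ with some coordinates set to zero. Therefore
$$\tr(U^\top CU)\le\sum_t\|U^\top f_t\|^2\le\sum_{i\le\ell}\sigma_i(F)^2.$$

(c) Let $\hat F$ and $\hat G$ have one column for each pass, equal to $\sqrt\theta f_t$ and $\sqrt\theta g$ respectively. Then $\hat F\hat F^\top=FF^\top$ and $\hat G\hat G^\top=C$. Without insertions $CU=\delta U$, so $Q=\hat G^\top U/\sqrt\delta$ has orthonormal columns.

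The $i$-th column of $Q$ is supported on passes which began before $u_i$ was appended. On these passes $u_{i'}^\top f_t=u_{i'}^\top g$ for all $i'\ge i$. Hence for $i'\ge i$,
$$(U^\top\hat FQ)_{i'i}=u_{i'}^\top Cu_i/\sqrt\delta=\sqrt\delta\,u_{i'}^\top u_i.$$
So $U^\top\hat FQ$ is triangular with determinant $\delta^{\ell/2}$. Its $i$-th singular value is at most $\sigma_i(\hat F)=\sigma_i(F)$, which proves the claim. $\blacksquare$

\subsection{Proof of Theorem \ref{lower}}
Suppose $Y$ is $\eps$-accurate, $Yc_+=Yc_-$ and $\|c_+\|=\|c_-\|$. Applying (\ref{accurate}) to both vectors gives
\begin{equation}\label{pair}
(1-\eps)\|Xc_+\|^2-(1+\eps)\|Xc_-\|^2\le2\eps\lambda\|c_\pm\|^2.
\end{equation}

(a) Extend $x_1,\ldots,x_t$ by $n$ further copies of the same sequence. The extended stream is fixed in advance, so the map is $\eps$-accurate on it with probability at least $p$. Assume that it is. For a unit vector $c\in\ker Y_t$, let $c_\pm=(\pm\eps c,c/n,\ldots,c/n)$. Then
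$$Yc_+=Yc_-,\qquad Xc_\pm=(1\pm\eps)X_tc,\qquad\|c_\pm\|^2=\eps^2+1/n.$$
The left side of (\ref{pair}) equals $2\eps(1-\eps^2)\|X_tc\|^2$, so
$$\|X_tc\|^2\le\tau_n:=\frac{\lambda(\eps^2+1/n)}{1-\eps^2}.$$
By the Courant--Fischer theorem, $\ell_t\ge\operatorname{rank}Y_t\ge N_t(\tau_n)$. Choose $n$ so large that $K_t$ has no eigenvalue in $(\tau,\tau_n]$. Then $N_t(\tau_n)=N_t(\tau)$. By causality, the distribution of $\ell_t$ does not depend on the extension.

(b) Present $x_i=\sqrt\mu\,e_i\in\mathbb R^n$ for $i\le n$, followed by $x_{n+1}=M\sqrt\mu\,v$, where $v$ is a unit vector. All nonzero eigenvalues of $K$ but one equal $\mu$, so $\deff(K,\lambda)\le1+(n-1)\mu/(\mu+\lambda)$. For a unit vector $c\in\ker Y_n$, apply (\ref{pair}) to $c_\pm=(\pm\eps c,1/M)$. Since $\|Xc_\pm\|^2=\mu(1\pm2\eps c^\top v+\eps^2)$, accuracy requires
\begin{equation}\label{fixed}
\mu\,(2c^\top v-1-\eps^2)\le\lambda(\eps^2+M^{-2}).
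\end{equation}

Against a deterministic map, take $n=\ell+1$ and $v=c$. Then (\ref{fixed}) fails for any $\mu>\tau$ once $M$ is large. Since $\tau/(\tau+\lambda)=\eps^2$, taking $\mu$ close to $\tau$ gives $\deff\le2+\eps^2\ell$.

Against a randomized map, take $n=8\ell$, $\mu=3\eps^2\lambda$ and $M=2/\eps$, and draw $v$ uniformly from $e_1,\ldots,e_n$. Let $\Pi$ be the projection onto $\ker Y_n$. The expectation of $1-\|\Pi v\|^2$ is at most $1/8$, so $\|\Pi v\|^2\ge3/4$ with probability at least $1/2$. In that case take $c=\Pi v/\|\Pi v\|$. The left side of (\ref{fixed}) is at least $3(\sqrt3-5/4)\eps^2\lambda>1.4\,\eps^2\lambda$, while the right side is $1.25\,\eps^2\lambda$. Hence for some fixed $v$ the map fails with probability at least $1/2$.

In both cases $\mu\le\eps\lambda/(1-\eps)$, so a clairvoyant map needs at most one feature. $\blacksquare$

\subsection{Proof of Theorem \ref{onestage}}
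For real numbers $a$ and $y$ we have
$$y^2\le\frac{a^2}{1-\eps}+\frac{(y-a)^2}{\eps},\qquad a^2\le(1+\eps)y^2+\frac{1+\eps}{\eps}(y-a)^2.$$
Multiplying the first inequality by $1-\eps^2$ and the second by $1-\eps$ gives
$$|(1-\eps^2)y^2-a^2|\le\eps a^2+\frac{1-\eps^2}{\eps}(y-a)^2.$$
Take $a=\|Xc\|$ and $y=\|Z\Delta c\|$. By (\ref{relative}), $(y-a)^2\le\eta\eps^2a^2+(1+\eta)\tau\|c\|^2$. The right side above is therefore at most $(1+\eta)\eps(a^2+\lambda\|c\|^2)$, which proves accuracy.

Let $\ell=\ell_t$ and $k=N_t(\tau)$. By Lemma \ref{nested}(c) and (\ref{white}),
$$\prod_{i\le\ell}q_i\ge1,\qquad\text{where}\quad q_i=\frac{\lambda_i}{\delta\lambda_i+(1+\eta)\tau}.$$
We have $q_i\le1/\delta$ for all $i$, and $q_i\le1/(1+\eta)$ for $i>k$. If $\ell>k$, it follows that $(1+\eta)^{\ell-k}\le\delta^{-k}$. This is the first bound.

Now let $\eta=\eps\le1/7$, so that $\delta=\eps^3$ and $(1+\eta)\tau=\eps^2\lambda/(1-\eps)$. Write $s_i=\lambda_i/(\lambda_i+\lambda)$. If $s_i\le\eps$, then $(1-\eps)(\lambda_i+\lambda)\le\lambda$, and so
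$$1+\ln q_i\le q_i\le\frac{(1-\eps)\lambda_i}{\eps^2\lambda}\le\frac{s_i}{\eps^2}.$$
If $s_i>\eps$, then $1+\ln q_i\le1+3\ln(1/\eps)\le1/\eps\le s_i/\eps^2$. Summing over $i\le\ell$ gives
$$\ell\le\sum_{i\le\ell}(1+\ln q_i)\le\deff(K_t,\lambda)/\eps^2.\qquad\blacksquare$$

\subsection{Proof of Theorem \ref{main}}
If $\eps>(\eta/520)^2$, then $\ln(1/(\eta\eps^2))\le4\ln520+5\ln(1/\eta)$. Since $\ln(1+\eta)\ge\eta\ln2$, the factor in Theorem \ref{onestage} is at most $(38+8\ln(1/\eta))/\eta$, and we are done. From now on we analyze the two-stage map, under the assumption $\sqrt\eps\le\nu/130$. Note that $\nu\le1/4$, so $\delta\le5/9$ and $\sqrt\delta<3/4$.

We first check that the map is well defined and causal. Since $\|G\|\le1$ and $\|D\|\le\sqrt\delta$, the operator $I-GD^\top$ has an inverse of norm less than $4$. After $\tilde u_i$ is inserted, every later column of $D$ is orthogonal to it, by Lemma \ref{nested}(a). Hence $GD^\top\tilde u_i$ never changes again, and at the end of every round
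\begin{equation}\label{frozen}
(I-GD^\top)\tilde U=U.
\end{equation}
It follows that $\|\Gamma\|\le\|\tilde U\|<4$, so $H\succ0$. Each entry of $\Gamma$ is an inner product of two vectors which are fixed once created. In the order of creation, the matrix $H$ of one round is thus a leading block of the matrix $H$ of the next, and the same holds for $S$. Since $S$, $\Delta_1$ and $\Delta_2$ are upper triangular, later rounds only pad the $t$-th column of $Y$ with zeros.

Next we show that $\Gamma\Xi$ approximates the noncausal matrix $U^\top R$. We have $R=G\Delta_2=V\Xi+D\Delta_2$. Using (\ref{frozen}),
$$U^\top R=\tilde U^\top R-\tilde U^\top DG^\top G\Delta_2=\Gamma\Xi+E,\qquad E:=\tilde U^\top D(I-G^\top G)\Delta_2.$$
By (\ref{white}), $I-G^\top G=\mu\Delta_2^{-\top}\Delta_2^{-1}$, so $E=\mu\tilde U^\top D\Delta_2^{-\top}$. Let $e$ be a unit vector, and put $g=D^\top\tilde Ue$ and $s=\|Gg\|$. By (\ref{frozen}), $\tilde Ue=Ue+Gg$, so $\|g\|\le\sqrt\delta(1+s)$. Therefore
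$$\|E^\top e\|^2=\mu\,g^\top(I-G^\top G)g\le\mu\left(\delta(1+s)^2-s^2\right)\le\frac{\mu\delta}{1-\delta},$$
where the last step maximizes over $s$. We conclude that $\|E\|^2\le(1+\nu)\mu\le\rho$.

We can now bound the error. Fix $c$, and let $h=\Delta_1c$ and $a=\|Xc\|=\|Fh\|$. Comparing the definition of $Y$ with (\ref{gram}),
$$\|Yc\|^2-a^2=-2(Zh)^\top Eh+16\|\Xi h\|^2-\|Rh\|^2.$$
We have $\|W\|=\|G-D\|<2$ and $\|\Delta_2\|^2\le\rho+\mu\le2\rho$, so $\|\Xi\|^2\le8\rho$. The last two terms have opposite signs, so their sum is at most $128\rho\|h\|^2$ in absolute value. Moreover $\|Zh\|\le a+\sqrt\rho\|h\|$. Hence
$$\left|\|Yc\|^2-a^2\right|\le2a\|Eh\|+130\rho\|h\|^2\le\eps a^2+\left(\frac{(1+\nu)\mu}{\eps}+130\rho\right)\|h\|^2.$$
The coefficient of $\|h\|^2$ equals
$$\nu\eps\,\frac{1+\nu+130\sqrt\eps}{1-\eps^2}\le\nu\eps\,\frac{1+2\nu}{1-\eps^2}\le\nu\eps(1+3\nu).$$
Since $\|h\|^2=a^2+\lambda\|c\|^2/\nu$, the error is at most $(1+4\nu)\eps(a^2+\lambda\|c\|^2)$. This is the claimed accuracy.

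It remains to count the features. Let $k=N_t(\tau)$, and let $\ell_U$ and $\ell_V$ be the numbers of columns of $U$ and $V$. By (\ref{white}), $\sigma_i(F)^2\le1$ for all $i$, and $\sigma_i(F)^2\le\nu\tau/\lambda=\mu$ for $i>k$. If $\ell_U>k$, Lemma \ref{nested}(c) gives $(\rho/\mu)^{\ell_U-k}\le\rho^{-k}$. Here $\rho/\mu=\eps^{-1/2}$ and $\rho\ge\nu\eps^{3/2}\ge\eps^2$, so $\ell_U\le5k$.

The matrix $R$ differs from $F$ by a matrix of rank at most $5k$. Thus for $i>6k$ we have $\sigma_i(R)^2\le\mu$, and so $\sigma_i(G)^2\le1/2$. At most $5k$ vectors were inserted, so Lemma \ref{nested}(b) gives
$$(\ell_V-5k)\delta\le\ell_V/2+3k.$$
Since $\delta\le5/9$ and $\delta-1/2\ge2\nu/9$, we get $\ell_V\le26k/\nu=104k/\eta$. Altogether $\ell_t=\ell_U+\ell_V\le109k/\eta$. $\blacksquare$

\section{Integrating dictionaries and labels}\label{dictionary-sec}
For a general kernel, the maps above store every data point. In this section we reduce their memory by combining them with a Nystr\"om dictionary, and then apply the same idea to online regression. We assume $\|x_t\|\le1$ and a known horizon $T$. The inputs are revealed sequentially but do not depend on the learner's random choices.

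We use the following guarantee for the KORS algorithm of \cite{kors}, in the form in which it is applied in \cite{jezequel}. Given $\mu>0$ and $p\in(0,1)$, KORS decides on arrival whether to add each point to a dictionary, and never removes a point. Let $P_t$ be the projection onto the span of the dictionary after round $t$. With probability at least $1-p$,
\begin{equation}\label{corner}
\|(I-P_t)X_t\|^2\le\mu\quad\text{for all }t\le T,
\end{equation}
the dictionary has at most $m=\tilde O(1+\deff(K_T,\mu))$ points, and each round takes $\tilde O(m^2)$ time and memory. Here $\tilde O$ hides factors polylogarithmic in $T$, $1/\mu$ and $1/p$.

\subsection{Causal features from a dictionary}
Let $U_t$ be the basis obtained by applying Gram--Schmidt to the dictionary in order of arrival, and output $y_t=U_t^\top x_t$. This takes $O(m^2)$ time per round. Condition (\ref{corner}) describes the error we would have if all old features were recomputed in the current basis. We claim that leaving them unchanged costs only a logarithmic factor. The argument is the classical dyadic bound on triangular truncation \cite{kp}.

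Let $U=U_T$ have columns $u_1,\ldots,u_n$, where $n\le T$, and let $j(t)$ be the number of columns of $U_t$. Define $\Pi_i=u_iu_i^\top$ for $i\le n$ and $\Pi_{n+1}=I-UU^\top$. Let $Q_j$ be the diagonal projection onto the times with $j(t)=j$. Then
$$X-UY=\sum_{0\le j<i\le n+1}\Pi_iXQ_j.$$
Group the pairs $(i,j)$ by the most significant binary digit in which they differ. There are at most $\lceil\log_2(n+2)\rceil$ groups. Within a group, the pairs which share all higher digits form a rectangle $I\times J$ with $\min I>\max J$. Different rectangles in a group have disjoint sets $I$ and disjoint sets $J$, so the norm of the group's sum is the largest norm of a rectangle's sum. The sum over a rectangle, if nonzero, is a compression of $(I-P_t)X_t$, where $t$ is the last time with $j(t)\in J$. Its norm is at most $\sqrt\mu$ by (\ref{corner}). Adding up the groups, we obtain:

\begin{theorem}\label{dictionary}
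If (\ref{corner}) holds, the causal features $y_t=U_t^\top x_t$ satisfy
$$\|X-UY\|\le\gamma:=\sqrt\mu\,\lceil\log_2(T+2)\rceil.$$
\end{theorem}

Choose $\mu$ so that $\gamma=\eps\sqrt\lambda/2$. Then $|\|Yc\|^2-\|Xc\|^2|\le2\gamma\|Xc\|\|c\|+\gamma^2\|c\|^2$, so $Y$ is $\eps$-accurate. Its singular values are within $\gamma$ of those of $X$, and both statements hold for every prefix. Feeding $Y$ to the map of Theorem \ref{main} with $\eta=1$ thus gives a $5\eps$-accurate causal map with at most $109\,N_t(\eps^2\lambda/4)$ features. Its memory and time per round are polynomial in $m=\tilde O(1+\deff(K_T,\eps^2\lambda))$.

\subsection{Online kernel regression}
Suppose that after seeing $x_t$ the learner predicts $\hat b_t$, and then observes an arbitrary label $b_t\in[-1,1]$. Its regret is
$$\sum_{t\le T}(\hat b_t-b_t)^2-\min_{\|f\|\le1}\|X^\top f-b\|^2.$$
As in \cite{jezequel}, we assume the capacity condition $\deff(K_T,s)\le(T/s)^\alpha$ for all $s>0$, with $\alpha\in(0,1)$. The minimax rate under this condition is $T^{\alpha/(1+\alpha)}$, up to logarithmic factors.

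We run the Vovk--Azoury--Warmuth forecaster \cite{vovk,aw} on the features of Theorem \ref{dictionary}:
$$\hat b_t=y_t^\top\Big(\lambda I+\sum_{s\le t}y_sy_s^\top\Big)^{-1}\sum_{s<t}b_sy_s.$$
Padding with zeros does not change this prediction, so the final dimension need not be known. Rank-one updates compute it in $O(m^2)$ time per round. The standard guarantee for this forecaster is that for all $w$,
$$\sum_{t\le T}(\hat b_t-b_t)^2\le\|Y^\top w-b\|^2+\lambda\|w\|^2+\ln\det(I+Y^\top Y/\lambda).$$

Let $f$ be the best comparator and take $w=U^\top f$. Then $\|w\|\le1$ and $\|Y^\top w-X^\top f\|\le\gamma$. Comparing $f$ with zero shows that $\|X^\top f-b\|\le\sqrt T$. Also $Y^\top Y\preceq2K+2\gamma^2I$. The regret is therefore at most
$$2\gamma\sqrt T+\gamma^2+\lambda+2\ln\det(I+K/\lambda)+2T\gamma^2/\lambda.$$
Set $\lambda=T^{\alpha/(1+\alpha)}$, and choose $\mu$ so that $\gamma=\lambda/\sqrt T$. The capacity condition gives
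$$\ln\det(I+K/\lambda)=\int_\lambda^\infty\deff(K,s)\,\frac{ds}{s}\le\frac{(T/\lambda)^\alpha}{\alpha}=\frac\lambda\alpha,$$
and the other four terms sum to at most $6\lambda$. Finally, $\deff(K,\mu)\le(T/\mu)^\alpha=\tilde O((T/\lambda)^{2\alpha})$. This establishes:

\begin{theorem}\label{regression}
Under the capacity condition, with probability at least $1-p$ this learner has regret at most $(6+2/\alpha)\,T^{\alpha/(1+\alpha)}$. It stores $m=\tilde O(T^{2\alpha/(1+\alpha)})$ points and takes $\tilde O(m^2)$ time per round. In particular, the dictionary is sublinear in $T$ for every $\alpha\in(0,1)$.
\end{theorem}

\end{document}
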